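\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sys}{\textsc{SkillWrapper}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Survival Products: A Coupling-free Convergence Proof\\
for Generative Predicate Invention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that learns a symbolic model of its skills does so from dependent data:
consecutive transitions are correlated, and each episode is planned in light of
the earlier ones. The main theorem of the \sys{} paper \citep{yang2025} bounds
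the error of any model that fits such data. Its proof couples the data to
independent proxies and then bounds an exponential moment on the enlarged
probability space. We prove the same theorem, with the same constants, from two
elementary facts about one quantity, the product of a model's conditional
probabilities of passing each episode without error. Large error forces this
product to be small, and a model whose product is small rarely passes every
episode. The proof uses no coupling, and no probabilistic tool beyond
conditional expectation, Markov's inequality and the union bound. It also shows
that $\alpha$-mixing suffices in place of $\beta$-mixing.
\end{abstract}

\section{Introduction}

To chain its skills into a long plan, a robot has to predict where each skill
can succeed and where it will end. \sys{} \citep{yang2025} learns these
predictions by alternating between exploration and the invention of predicates
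that explain what was observed. Its main guarantee, Theorem~2 of that paper,
says that a model which fits all observed transitions is unlikely to have large
expected error. For independent, identically distributed transitions this is the
classical Occam bound \citep{blumer1987}. A robot's transitions, however, depend
on one another both \emph{within} and \emph{across} episodes.

Each kind of dependence has a standard treatment. Mixing sequences are compared
with independent ones \citep{berbee1979,yu1994}, and adaptive sequences are
handled by exponential supermartingales \citep{freedman1973}. The two do not
combine directly. Mixing contributes an additive error in each episode, and an
exponential weight magnifies that error. \citet{yang2025} avoid this by coupling
a subsample of every episode to independent proxies, conditionally on the
history. They bound the chance that any coupling fails, add the proxies to the
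history, and run the exponential argument on the proxies. This raises a
question: \emph{can the bound be read directly from the observed process?}

It can, if we change the weight. We weight each episode by the reciprocal of the
\emph{exact} conditional probability that the model makes no error in it. The
step across episodes then has no error term and needs no assumption on the data.
Mixing enters separately, in an inequality for a product of numbers in $[0,1]$,
where additive errors simply add up.

Our contributions are: \emph{1)} a short, self-contained proof of the full
convergence theorem, without proxies, coupling-failure events or an enlarged
history; and \emph{2)} the observation that the same proof works under
$\alpha$-mixing, and so halves the mixing term.

\section{Formal Framework}
\label{sec:framework}

We use the setting of \citet{yang2025} and recall the parts that the theorem
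needs.

\medskip\noindent\textbf{Skills and models}\quad
Executing a skill instance $\omega$ in state $s$ gives a transition
$\tau=\langle s,\omega,s'\rangle$. The skill has a \emph{pre-success set}
$\cI_\omega$, from which it succeeds, and a \emph{success set} $G_\omega$ of
successful outcomes. (The original notation for $G_\omega$ is $\beta_\omega$.)
A model $\cM$ estimates these sets by $\Phi_\omega$ and $\Xi_\omega$. With
$\ominus$ for symmetric difference, its loss is
\[
\ell_\cM(\tau)\coloneqq
\one\{s\in\cI_\omega\ominus\Phi_\omega\ \text{ or }\
s'\in G_\omega\ominus\Xi_\omega\}.
\]
As in the original theorem, predicate labels are taken to be correct. We use
only that $\ell_\cM$ is a fixed measurable function with values in $\{0,1\}$.

\medskip\noindent\textbf{Episodes and error}\quad
Episode $r\in\{1,\dots,K\}$ consists of transitions
$\tau_{r,1},\dots,\tau_{r,n}$. Let $\cF_r$ be the $\sigma$-field of the
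collection history through episode $r$, and write
$\Prob_r\coloneqq\Prob(\,\cdot\mid\cF_{r-1})$. The \emph{average conditional
error} of $\cM$ is
\[
d_K(\cM)\coloneqq\frac{1}{Kn}\sum_{r=1}^K\sum_{t=1}^n p_{r,t},
\qquad
p_{r,t}\coloneqq\Prob_r\bigl(\ell_\cM(\tau_{r,t})=1\bigr).
\]
This is the quantity $d_{\mathrm{compl},K}(\cM,\cM^*)$ of \citet{yang2025}. It
is random even when $\cM$ is fixed. A model is \emph{consistent} if
$\ell_\cM(\tau_{r,t})=0$ for all $r$ and $t$.

\medskip\noindent\textbf{Mixing}\quad
Given the history, each episode is $\beta$-mixing in the standard sense
\citep{yu1994,bradley2005} and need not be stationary. That is, for every $t$,
all finite partitions $\{A_i\}$ and $\{B_j\}$ determined by
$(\tau_{r,u})_{u\le t}$ and $(\tau_{r,u})_{u\ge t+k}$, respectively, satisfy
\[
\tfrac12\sum_{i,j}\bigl|\Prob_r(A_i\cap B_j)-\Prob_r(A_i)\Prob_r(B_j)\bigr|
\le\beta(k)\quad\text{almost surely}.
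\]
For the partitions $\{A,A^c\}$ and $\{B,B^c\}$ the four summands are equal, so
in particular
\begin{equation}
\label{eq:mixing}
\Prob_r(A\cap B)\le\Prob_r(A)\,\Prob_r(B)+\beta(k).
\end{equation}
We use mixing only through \eqref{eq:mixing}.

\medskip\noindent\textbf{Problem statement}\quad
A learner sees the data and returns a consistent model $\widehat\cM_K$ from a
fixed finite class $\cH$. The problem is to bound $d_K(\widehat\cM_K)$ with high
probability. Consistency is a hypothesis here, just as in the original theorem,
which phrases it as satisfying the conditions of that paper's Theorem~1
(see Appendix~\ref{app:consistency}).

\section{Method}

We define the quantity on which the proof rests and then state its two
properties. Appendix~\ref{app:proofs} gives the complete proofs.

\subsection{Survival Products}

Fix a model $\cM$, and let $C_r\in\cF_r$ be the event that $\cM$ makes no error
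in episode $r$. The \emph{survival product} of $\cM$ is
\[
W(\cM)\coloneqq\prod_{r=1}^K\Prob_r(C_r).
\]
If each episode is independent of the history, $W(\cM)$ is the probability that
$\cM$ is consistent. Under adaptive collection it is a random variable, computed
along the history that actually occurred.

\subsection{Theoretical Analysis}

The first lemma says that $W(\cM)$ can still be used as though it were that
probability. It needs no mixing.

\begin{lemma}
\label{lem:markov}
For every fixed $\cM$ and every $\delta>0$,
$\;\Prob\bigl(\cM\text{ is consistent and }W(\cM)\le\delta\bigr)\le\delta$.
\end{lemma}

\noindent\textit{Proof Sketch.}\quad
The ratio $\one\{\cM\text{ is consistent}\}/W(\cM)$ has mean at most one. Apply
Markov's inequality. \qed

\medskip
The second lemma says that large error makes $W(\cM)$ small. It holds history by
history, so adaptivity plays no part in it.

\begin{lemma}
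\label{lem:product}
For every fixed $\cM$ and every integer $1\le k\le n$, with
$m=\lfloor n/k\rfloor$, almost surely
\[
W(\cM)\le e^{-Km\,d_K(\cM)}+K(m-1)\beta(k).
\]
\end{lemma}

\noindent\textit{Proof Sketch.}\quad
In each episode keep $m$ positions, at least $k$ apart, whose mean error
probability is at least that of the episode. Factor over these positions by
using \eqref{eq:mixing} a total of $K(m-1)$ times. \qed

\medskip
Together they give Theorem~2 of \citet{yang2025}.

\begin{theorem}[Asymptotic Convergence; \citealp{yang2025}]
\label{thm:main}
In the setting of Section~\ref{sec:framework}, suppose that $\widehat\cM_K$ is
consistent and belongs to a fixed finite class $\cH$. Then for all
$\epsilon\in(0,1)$ and all integers $1\le k\le n$, with $m=\lfloor n/k\rfloor$,
\[
\Prob\bigl(d_K(\widehat\cM_K)>\epsilon\bigr)
\le|\cH|\bigl(e^{-Km\epsilon}+K(m-1)\beta(k)\bigr).
\]
Furthermore, $d_K(\widehat\cM_K)\to0$ in probability as $K\to\infty$.
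\end{theorem}

\noindent\textit{Proof Sketch.}\quad
Use the threshold given by Lemma~\ref{lem:product} as $\delta$ in
Lemma~\ref{lem:markov}, and sum over $\cH$. For convergence take $k=n$. \qed

\medskip
The theorem remains true when $\beta(k)$ is replaced by any nonnegative constant
for which \eqref{eq:mixing} holds. One such constant is any bound on the
conditional $\alpha$-mixing coefficients
$\sup_{A,B}|\Prob_r(A\cap B)-\Prob_r(A)\Prob_r(B)|$ at lag $k$. By the
calculation preceding \eqref{eq:mixing}, $\beta(k)/2$ is such a bound.

\section{Related Work}

The closest work is \citet{yang2025}, which contains Theorem~\ref{thm:main} and
the only earlier proof of it that we know. From that proof we keep the spaced
subsample, the use of iterated conditioning with Markov's inequality, and the
union bound over $\cH$, which follows \citet{blumer1987}. Comparison with
independent variables is the usual route to learning bounds under
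$\beta$-mixing, for stationary \citep{yu1994,karandikar2002} and nonstationary
\citep{hanneke2015} data. \citet{vidyasagar2003} also treats learning under
$\alpha$-mixing.

Our individual steps are classical. Lemma~\ref{lem:markov} is a likelihood-ratio
argument in the style of \citet{ville1939} and is closely related to the
conditional Borel--Cantelli inequalities of \citet{freedman1973}. Splitting off
one factor at a time, at the cost of one mixing coefficient each, goes back to
\citet{volkonskii1959}. Rotating a progression around a cycle is circular
systematic sampling \citep[Chapter~8]{cochran1977}. What we add is their
arrangement around $W(\cM)$, which makes the coupling unnecessary. No result
from these works is assumed in our proofs.

\section{Conclusion}

The convergence theorem for \sys{} follows from one application of Markov's
inequality and one inequality between products. The first accounts for adaptive
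exploration and the second for dependence within episodes. Neither refers to
predicates or operators, so the proof covers any consistent learner over a
finite class with a binary loss.

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman1973}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson
approximation as a by-product.
\emph{The Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
Let $Y_r\coloneqq\one_{C_r}/\Prob_r(C_r)$, with $0/0\coloneqq0$. This is defined
almost surely, since $C_r\cap\{\Prob_r(C_r)=0\}$ is a null event. Each $Y_r$ is
nonnegative and $\cF_r$-measurable, and $\E[Y_r\mid\cF_{r-1}]\le1$. Hence
$\E[Y_1\cdots Y_K]\le1$. If $\cM$ is consistent and $W(\cM)\le\delta$, then
$Y_1\cdots Y_K=1/W(\cM)\ge1/\delta$. By Markov's inequality this has probability
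at most $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
For nonempty $J\subseteq\{1,\dots,n\}$ put
$f_r(J)\coloneqq\Prob_r(\ell_\cM(\tau_{r,t})=0\text{ for all }t\in J)$. Almost
surely $0\le\Prob_r(C_r)\le f_r(J)\le1$ and $f_r(\{t\})=1-p_{r,t}$, and
\eqref{eq:mixing} gives
\begin{equation}
\label{eq:split}
f_r(J\cup\{t\})\le f_r(J)\,f_r(\{t\})+\beta(k)
\qquad\text{whenever }t\ge k+\max J.
\end{equation}
Fix an outcome at which these finitely many relations all hold. From here on we
deal only with numbers.

Place the positions $1,\dots,n$ on a cycle and consider the $n$ rotations of
$\{k,2k,\dots,mk\}$. Since $mk\le n$, each consists of $m$ positions at least
$k$ apart. Every position is covered by exactly $m$ rotations. By averaging,
each episode $r$ therefore has a rotation $J_r$ with
$\sum_{t\in J_r}p_{r,t}\ge\frac mn\sum_{t=1}^np_{r,t}$. Then
\[
W(\cM)\le\prod_{r=1}^Kf_r(J_r)
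\le\prod_{r=1}^K\prod_{t\in J_r}(1-p_{r,t})+K(m-1)\beta(k)
\le e^{-Km\,d_K(\cM)}+K(m-1)\beta(k).
\]
For the middle inequality, use \eqref{eq:split} to split off the largest element
of a set, and repeat until only singletons remain. There are $K(m-1)$ splits,
and each costs at most $\beta(k)$ because all other factors lie in $[0,1]$. The
last inequality follows from $1-p\le e^{-p}$ and the choice of the $J_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta\coloneqq e^{-Km\epsilon}+K(m-1)\beta(k)$. By
Lemma~\ref{lem:product}, almost surely every $\cM\in\cH$ with
$d_K(\cM)>\epsilon$ has $W(\cM)\le\delta$. Since $\widehat\cM_K$ is consistent,
Lemma~\ref{lem:markov} gives
\[
\Prob\bigl(d_K(\widehat\cM_K)>\epsilon\bigr)
\le\sum_{\cM\in\cH}\Prob\bigl(\cM\text{ is consistent and }W(\cM)\le\delta\bigr)
\le|\cH|\,\delta.
\]
For $k=n$ we have $m=1$, and the bound is $|\cH|e^{-K\epsilon}$, which tends to
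zero as $K\to\infty$.
\end{proof}

\section{Additional Details on the Consistency Hypothesis}
\label{app:consistency}

This appendix is not used in the proofs. It explains why consistency should stay
an explicit hypothesis.

\sys{} invents a predicate when a successful and a failed execution of one skill
either (i) both start in the estimated pre-success set or (ii) produce the same
change in predicate values, up to renaming objects. Theorem~1 of
\citet{yang2025} asserts that the learned model is consistent once no such pair
remains. The part of that assertion concerning success sets can fail.

Take the skill $\omega=\texttt{Pick(robot,cup)}$ and the single predicate
\texttt{hand\_empty(robot)}. The hand is empty in state $s_0$, holds the cup in
$s_1$, and holds a sponge in $s_2$. Thus $\cI_\omega=\{s_0\}$ and
$G_\omega=\{s_1\}$. Suppose that we observe the success
$\langle s_0,\omega,s_1\rangle$ and the failure $\langle s_2,\omega,s_2\rangle$.
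The learned operator requires \texttt{hand\_empty} and deletes it, so
$\Phi_\omega=\{s_0\}$ and (i) does not apply. The success changes the predicate
and the failure does not, so (ii) does not apply either. But $\Xi_\omega$
contains $s_1$ and is determined by predicate values, on which $s_1$ and $s_2$
agree. Hence $s_2\in\Xi_\omega\setminus G_\omega$, and the model is not
consistent.

The convergence theorem is unaffected, because it assumes consistency. For a
learner that is known to fit only the pre-success sets, our proof gives the same
bound for the loss $\one\{s\in\cI_\omega\ominus\Phi_\omega\}$.

\end{document}
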